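\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\def\RR{\mathbb{R}}
\def\cA{{\cal A}}
\def\cQ{{\cal Q}}
\def\cM{{\cal M}}
\def\hC{\hat{\cal C}}
\def\ext{\mathop{\rm ext}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{On optimal mixtures of extreme points in quasiconcave programming problems in a convex space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We study minimization under $J$ inequality constraints in a convex space $E$, which need not embed in a vector space. Piunovskiy and Zhang proved that some optimal solution is a mixture of at most $J+1$ extreme points if the data are lower semicontinuous and affine, $E$ is compact, and such functions separate the points of $E$. We extend this to quasiconcave objective and constraint functions, and replace the separation assumption by a necessary and sufficient condition: every closed face contains an extreme point. The same condition is equivalent to an integral version of the result for infinitely many constraints. We also strengthen the conclusion. The solution can be chosen to be a minimal point generating a face of dimension at most $J$, and under the separation assumption every such point is the unique solution of some problem with $J$ constraints. This description only requires $E$ to be compact along lines, provided that the problem has a compact level set.
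\bigskip

\section{Introduction}

A convex space is a set in which finite mixtures can be formed. It can be realized as a convex set in an abstract cone, but not always in a vector space. Sets of $[0,\infty]$-valued occupation measures of Markov decision processes are an example. Piunovskiy and Zhang \cite[Theorem 2.1]{PZ} considered an affine objective and $J$ affine inequality constraints on a compact convex space $E$, all the functions being lower semicontinuous and $(-\infty,\infty]$-valued. Assuming that the functions of this kind form a total family, i.e., separate points, they found an optimal mixture of at most $J+1$ extreme points. Their proof applies a lemma of Feinberg and Shwartz \cite{FS} in the space of performance vectors. See \cite{PZ2} for the related results on Markov decision processes.

More is known for convex sets in vector spaces. Extreme points under finitely many affine constraints were described by Dubins \cite{Dubins} and Klee \cite{Klee}. Later developments include the representer theorems of Boyer et al.\ \cite{Boyer}, the bounds of Weis and Shirokov \cite{WS} on dimensions of faces under $(-\infty,\infty]$-valued affine constraints, and the injectivity criterion of Henrion, Kru\v{z}\'{\i}k and Weis \cite{HKW}. Constraints whose complements are convex were treated in $\RR^n$ by Hillestad and Jacobsen \cite{HJ} and by Chen et al.\ \cite{Chen}. These results do not apply in the setting of \cite{PZ}, where the conclusion of Dubins' theorem can fail, see Example \ref{exDubins}.

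In this paper, we improve the theorem of \cite{PZ} in five respects.
\begin{itemize}
\item The objective and all the constraint functions may be quasiconcave, so that the feasible set need not be convex. The bound $J+1$ is unchanged.
\item Totality is replaced by a condition which is necessary and sufficient.
\item The optimal solution is located in an explicit set $S_J$ of points generating faces of dimension at most $J$. Under the assumptions of \cite{PZ}, this is the smallest set containing an optimal solution of every consistent problem with $J$ constraints. This gives more than \cite{PZ} even for affine data, see Corollary \ref{corProd}.
\item For the description by $S_J$, compactness of $E$ is weakened to compactness along lines and of one level set of the problem.
\item For compact $E$, the set of constraints may have any cardinality, with mixtures replaced by integrals over the extreme points.
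\end{itemize}

Several earlier ideas enter the proofs. Inscribing an affine problem in a nonconvex one is the method of \cite{HJ,Chen}. The separation lemma we use for this is a variant, for functions of both signs, of Keimel's separation theorem for semitopological cones \cite{Keimel}; see \cite{GL} for related theorems on convex spaces. Bounding the dimension of a face through injectivity of the constraint map follows \cite{Dubins,HKW}. The integral representation adapts the classical proof of the Choquet--Bishop--de Leeuw theorem for cones of functions, see \cite{BdL} and \cite[Chapter I]{Alfsen}. What allows these methods to work here is Lemma \ref{lemAbs}: minimality of a point makes up for the lack of cancellation and of continuity of the mixing operation.

Section \ref{secMain} contains the definitions and statements. Auxiliary results and counterexamples are in Section \ref{secPre}, the main proofs are in Section \ref{secProof}, and Section \ref{secCon} concludes.

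\section{Problem statement and main results}\label{secMain}

\subsection{Basic definitions}

We use the framework of \cite{PZ}. A cone is a commutative monoid $(X,+,{\bf 0})$ with a multiplication by scalars from $[0,\infty)$ such that $a(x+y)=ax+ay$, $(a+b)x=ax+bx$, $a(bx)=(ab)x$, $1x=x$ and $0x={\bf 0}$. Throughout, $E$ is a nonempty convex subset of a cone $X$, endowed with an arbitrary topology. Compact sets need not be Hausdorff, and $0\cdot\infty:=0$.

A nonempty set $D\subseteq E$ is extreme if $\alpha x+(1-\alpha)y\in D$, with $x,y\in E$ and $\alpha\in(0,1)$, implies $x,y\in D$. A face is a convex extreme set. A point $x$ is extreme if $\{x\}$ is a face, and $\ext E$ is the set of extreme points.

Let $\cA(E)$ be the family of lower semicontinuous affine functions $f:E\to(-\infty,\infty]$, and let $\hC(E)$ consist of those which are bounded below. If $E$ is compact, then $\cA(E)=\hC(E)$. For a closed face $F$, the function $\chi_F$, equal to $0$ on $F$ and to $\infty$ elsewhere, belongs to $\hC(E)$.

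\begin{definition}[The class $\cQ(E)$]
A function $W:E\to[-\infty,\infty]$ belongs to $\cQ(E)$ if
\begin{itemize}
\item[(Q1)] $W(\alpha x+(1-\alpha)y)\ge\min\{W(x),W(y)\}$ for all $x,y\in E$ and $\alpha\in[0,1]$;
\item[(Q2)] $x\mapsto W(\alpha x+(1-\alpha)y)$ is lower semicontinuous for all $y\in E$ and $\alpha\in(0,1]$;
\item[(Q3)] $\liminf_{\alpha\uparrow1}W(\alpha x+(1-\alpha)y)\ge W(x)$ for all $x,y\in E$.
\end{itemize}
\end{definition}
For every topology, $\cQ(E)$ contains $\cA(E)$ and is closed under finite minima. If $\alpha x+(1-\alpha)y$ is separately continuous in $\alpha$ and $x$, as in a topological vector space, then $\cQ(E)$ is the class of all lower semicontinuous quasiconcave functions. In general, (Q2) and (Q3) cannot be replaced by lower semicontinuity of $W$, see Example \ref{exQ}.

\begin{definition}[Minimal point]
We write $y\preceq x$ if $f(y)\le f(x)$ for all $f\in\cA(E)$, and $y\sim x$ if $y\preceq x$ and $x\preceq y$. Put $[x]:=\{y\in E:y\sim x\}$. A point $x$ is minimal if $y\preceq x$ implies $y\sim x$. A set $K\subseteq E$ is a lower set if $y\preceq x\in K$ implies $y\in K$.
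\end{definition}
The relation $\sim$ is preserved by mixing. It is the equality if and only if $\cA(E)$ is total.

\begin{definition}[Dimension of a point]
For $x\in E$, let $\cA_x:=\{f\in\cA(E):f(x)<\infty\}$ and
\[
F(x):=\{y\in E:~x\sim\alpha y+(1-\alpha)z\mbox{ for some }z\in E,~\alpha\in(0,1)\}.
\]
The functions in $\cA_x$ are finite on $F(x)$, so we may define an affine map
\[
\pi_x:F(x)\to\RR^{\cA_x},\qquad \pi_x(y)(f):=f(y)-f(x).
\]
Let $P(x):=\pi_x(F(x))$, let $V(x)$ be the linear span of $P(x)$, and put $\dim x:=\dim V(x)$. For an integer $J\ge0$,
\[
S_J:=\{x\in E:~x\mbox{ is minimal and }\dim x\le J\}.
\]
\end{definition}
All these objects depend on $x$ only through $[x]$. If $\cA(E)$ is total, then $F(x)$ is the smallest face containing $x$, by Lemma \ref{lemFace}. If $E$ lies in a locally convex Hausdorff space and has the relative topology, then every point is minimal and $\pi_x$ is injective. In that case, $S_J$ is the union of the faces of dimension at most $J$.

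\begin{definition}[Linear compactness]
A sequence $\{z_n\}$ in $E$ is radial if there are $x\in E$ and $\lambda_n\in(0,1)$ such that $z_n\sim(1-\lambda_n)x+\lambda_nz_{n+1}$ for all $n$. The set $E$ is linearly compact if every radial sequence has a cluster point in $E$.
\end{definition}
Every compact $E$ is linearly compact. So is every convex subset of a locally convex Hausdorff space which meets each line in a compact set, as assumed in Dubins' theorem.

\subsection{Problem statement and main results}

Let $I$ be an index set with $0\notin I$, and put $I_0:=I\cup\{0\}$. Given functions $W_j$, $j\in I_0$, called the data, and constants $d_j\in\RR$, $j\in I$, the problem is
\begin{equation}\label{P}
\mbox{Minimize over $x\in E$: }W_0(x)\qquad\mbox{subject to }W_j(x)\le d_j,~j\in I.
\end{equation}
It has $J$ constraints if $I=\{1,\dots,J\}$, and it is consistent if it has a feasible solution. We call it admissible if the data are in $\cQ(E)$ and, for some $d_0\in[-\infty,\infty]$, the set
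\begin{equation}\label{level}
L:=\{x\in E:~W_j(x)\le d_j\mbox{ for all }j\in I_0\}
\end{equation}
is nonempty and compact. If $E$ is compact, every consistent problem with data in $\cQ(E)$ is admissible, with $d_0=\infty$.

\begin{theorem}\label{thm1}
For compact $E$, the following assertions are equivalent.
\begin{itemize}
\item[(i)] Every closed face of $E$ contains an extreme point of $E$.
\item[(ii)] For each $J\ge0$, every consistent problem (\ref{P}) with $J$ constraints and data in $\hC(E)$ has an optimal solution which is a mixture of at most $J+1$ extreme points of $E$.
\item[(iii)] For each $J\ge0$, every consistent problem (\ref{P}) with $J$ constraints and data in $\cQ(E)$ has an optimal solution $x^*\in S_J$ which is a mixture of at most $\dim x^*+1\le J+1$ extreme points of $E$.
\item[(iv)] For each set $I$, every consistent problem (\ref{P}) with data in $\cQ(E)$ has an optimal solution $x^*$ such that
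\[
f(x^*)=\int_{\ext E}f\,d\nu\quad\mbox{for all }f\in\hC(E),
\]
for some probability measure $\nu$ on the $\sigma$-algebra generated on $\ext E$ by $\hC(E)$.
\end{itemize}
They all hold if $\hC(E)$ is total.
\end{theorem}

Theorem 2.1 of \cite{PZ} states that totality implies (ii). Condition (i) is strictly weaker than totality, see Example \ref{exTotal}. We derive (iii) from the next result, which makes no assumption about separation or extreme points.

\begin{theorem}\label{thm2}
Let $E$ be linearly compact, and let $J\ge0$ be an integer.
\begin{itemize}
\item[(a)] For every admissible problem (\ref{P}) with $J$ constraints, there is $x^*\in S_J$ such that all points of $[x^*]$ are optimal.
\item[(b)] For every $x\in S_J$, there are closed faces $F_1,\dots,F_r$ of $E$, with $r\le\dim x+1$, and positive weights $\alpha_1,\dots,\alpha_r$ with sum $1$, such that $\sum_{k=1}^r\alpha_kx_k\sim x$ for every choice of $x_k\in F_k$.
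\item[(c)] For every $x\in S_J$, there is a problem (\ref{P}) with $J$ constraints and data in $\hC(E)$ whose set of optimal solutions is $[x]$.
\end{itemize}
\end{theorem}

If $\cA(E)$ is total, the problem in (c) has the unique optimal solution $x$, and is therefore admissible. By (a) and (c), $S_J$ is then the smallest set containing an optimal solution of every admissible problem with $J$ constraints. This set is the same for affine and for quasiconcave data. Hence, under the assumptions of \cite{PZ}, the best bound on the number of extreme points for a given $E$ is the least $N$ such that every point of $S_J$ is a mixture of at most $N$ extreme points. For a $J$-dimensional simplex, $N=J+1$. The following corollaries show what is gained in other cases.

\begin{corollary}\label{corProd}
Let $E=\prod_iE_i$ be any product of nonempty compact convex sets $E_i$ in cones, with the product topology, where each $\hC(E_i)$ is total. Every consistent problem (\ref{P}) with $J$ constraints and data in $\cQ(E)$ has an optimal solution whose $i$-th coordinate is a mixture of $r_i$ extreme points of $E_i$, where $\sum_i(r_i-1)\le J$.
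\end{corollary}
Thus at most $J$ coordinates are not extreme, as in the Shapley--Folkman lemma \cite{Starr}. A general mixture of $J+1$ extreme points of $E$ may have $r_i=J+1$ for every $i$.

\begin{corollary}\label{corLcs}
Let $E$ be a convex subset of a locally convex Hausdorff space which meets each line in a compact set. Let $W_0,\dots,W_J$ be lower semicontinuous and quasiconcave on $E$, and let the set (\ref{level}) be nonempty and compact for some $d_0$. Then some optimal solution lies in a face of dimension at most $J$ and is a mixture of at most $J+1$ extreme points. If $E$ is the set of density operators on a complex Hilbert space, with the trace norm, this solution has rank at most $\sqrt{J+1}$.
\end{corollary}
For affine data, rank bounds of this kind are due to Barvinok \cite{Barvinok} and Pataki \cite{Pataki}; see \cite{WS} for infinite dimension.

\section{Preliminary results}\label{secPre}

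The first lemma reduces quasiconcave data to affine data. The value $\infty$ is needed in it even in the plane, for instance when $\{W\le W(x_0)\}$ consists of one non-exposed extreme point.

\begin{lemma}\label{lemSep}
For all $W\in\cQ(E)$ and $x_0\in E$, there is $g\in\cA(E)$ such that
\[
x_0\in\{x\in E:g(x)\le0\}\subseteq\{x\in E:W(x)\le W(x_0)\}.
\]
\end{lemma}
\par\noindent\textit{Proof.} For $x\in E$, put $\bar x:=(1,x)\in[0,\infty)\times X$. The set $\Gamma:=\{t\bar x:t\ge0,~x\in E\}$ is a cone, and each of its nonzero elements equals $t\bar x$ for a unique pair $t>0$, $x\in E$. Let
\[
B_0:=\{t\bar x:~t>0,~W(x)>W(x_0)\}.
\]
By (Q1), (Q2) and (Q3), respectively, the set $B=B_0$ has the following properties:
\begin{itemize}
\item[(P1)] $B+B\subseteq B$, and $tB\subseteq B$ for $t>0$;
\item[(P2)] $\{x\in E:\bar x+c\in B\}$ is open for each $c\in\Gamma$;
\item[(P3)] if $b\in B$ and $c\in\Gamma$, then $b+\varepsilon c\in B$ for all small $\varepsilon>0$.
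\end{itemize}

The subcone $[0,\infty)\bar x_0$ is disjoint from $B_0$. By Zorn's lemma, it lies in a maximal subcone $A$ of $\Gamma$ disjoint from $B_0$. From now on, let $B:=\Gamma\setminus A$. Then
\[
B=\{c\in\Gamma:~c+a\in B_0\mbox{ for some }a\in A\}.
\]
Indeed, if $c\in A$, then $c+A\subseteq A$ misses $B_0$. If $c\notin A$, maximality gives $tc+a\in B_0$ for some $a\in A$ and $t\ge0$. Here $t>0$, and we divide by $t$. This formula shows that $B$ inherits (P1)--(P3) from $B_0$.

If $B+A\subseteq B$, put $g(x):=0$ for $\bar x\in A$ and $g(x):=\infty$ for $\bar x\in B$. This function is affine because $A$ is a cone and $B+\Gamma\subseteq B$. It is lower semicontinuous by (P2), and so it is as required.

Otherwise, there are $u\in B$ and $h\in A$ with $u+h\in A$. The set $\{t\ge0:u+th\in B\}$ contains $0$ but not $1$. It is an interval because $A$ is a cone, and it has no largest element by (P3). After rescaling $h$, it is $[0,1)$. We claim that
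\begin{equation}\label{neutral}
c\in B\iff c+m(u+h)\in B\qquad(c\in\Gamma,~m>0).
\end{equation}
If $c\in A$, then $c+m(u+h)\in A$. If $c\in B$, choose $\varepsilon\in(0,m)$ with $c+\varepsilon h\in B$, and add to this element $mu+(m-\varepsilon)h\in B$. This proves (\ref{neutral}).

Fix $c\in\Gamma$. By (\ref{neutral}), for $s,t\ge0$, the validity of $c+su+th\in B$ depends only on $t-s$. Consider the set of differences for which it is valid. This set is nonempty, as $u+\varepsilon c\in B$ for small $\varepsilon>0$. It contains all numbers below any of its elements, as $u\in B$. It has no largest element by (P3). Hence there is $\gamma(c)\in(-\infty,\infty]$ such that
\begin{equation}\label{gamma}
c+su+th\in B\iff t-s<\gamma(c)\qquad(s,t\ge0).
\end{equation}
By (P1), $\gamma(\lambda c)=\lambda\gamma(c)$ for $\lambda>0$, and $\gamma(c+c')\ge\gamma(c)+\gamma(c')$. If $\gamma(c)=t-s$ and $\gamma(c')=t'-s'$ are finite, then $c+su+th$ and $c'+s'u+t'h$ lie in $A$. So does their sum, which gives $\gamma(c+c')\le\gamma(c)+\gamma(c')$. Therefore $\gamma$ is additive, and $g(x):=\gamma(\bar x)$ is affine. It is lower semicontinuous by (\ref{gamma}) and (P2). Finally, $g(x)\le0$ if and only if $\bar x\in A$, and $A$ contains $\bar x_0$ and misses $B_0$. $\hfill\Box$

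\medskip
The next lemma is obtained by the standard device of lexicographic minimization.

\begin{lemma}\label{lemLex}
Every nonempty compact lower set $K\subseteq E$ contains a minimal point $x$ such that
\begin{equation}\label{lex}
y,z\in K,~\alpha\in(0,1),~x\sim\alpha y+(1-\alpha)z\quad\Longrightarrow\quad y\sim z\sim x.
\end{equation}
If $K$ is also an extreme subset of $E$, then $[x]$ is a closed face of $E$ contained in $K$.
\end{lemma}
\par\noindent\textit{Proof.} Well-order $\cA(E)$ as $\{f_\xi\}_{\xi<\kappa}$. Put $K_0:=K$, let $K_{\xi+1}$ be the set of minimizers of $f_\xi$ on $K_\xi$, and take intersections at limit ordinals. By compactness, all these sets are nonempty and closed in $K$. Fix $x\in K_\kappa$, and note that $K_\kappa\subseteq[x]$.

If $y\preceq x$, then $y\in K$, and by induction $y\in K_\xi$ for all $\xi\le\kappa$. Thus $x$ is minimal. Now let $y,z$ be as on the left of (\ref{lex}), and suppose $y,z\in K_\xi$. Then $f_\xi(y)$ and $f_\xi(z)$ are at least $f_\xi(x)=\alpha f_\xi(y)+(1-\alpha)f_\xi(z)$. So the three values are equal, whether finite or not, and $y,z\in K_{\xi+1}$. Induction gives (\ref{lex}).

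The set $[x]=\{y:y\preceq x\}\subseteq K$ is closed and convex. If $K$ is extreme, then so is $[x]$, by (\ref{lex}). $\hfill\Box$

\begin{lemma}\label{lemFace}
For each $x\in E$, the set $F(x)$ is a face containing $x$. For each $v\in V(x)$, we have $tv\in P(x)$ whenever $|t|$ is small enough.
\end{lemma}
\par\noindent\textit{Proof.} Clearly $x\in F(x)$. Let $x\sim\alpha y+(1-\alpha)z$ with $\alpha\in(0,1)$. If $y=\lambda y_1+(1-\lambda)y_2$ with $\lambda\in(0,1)$, substituting and regrouping shows that $y_1,y_2\in F(x)$. So $F(x)$ is extreme. Mixing both sides of $x\sim\alpha y+(1-\alpha)z$ with $x$ shows that $\alpha$ can be replaced by any smaller positive number, with another $z$. Hence any $y_1,y_2\in F(x)$ satisfy $x\sim\alpha y_i+(1-\alpha)z_i$ with a common $\alpha$. Mixing these two relations shows that $F(x)$ is convex.

The set $P(x)$ is convex and contains $0$. If $x\sim\alpha y+(1-\alpha)z$, then $z\in F(x)$ and $\alpha\pi_x(y)+(1-\alpha)\pi_x(z)=0$. So the convex cone $[0,\infty)P(x)$ is symmetric, and hence equals $V(x)$. The second assertion follows. $\hfill\Box$

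\medskip
For $v\in V(x)$, consider the closed set
\[
D_x(v):=\{y\in E:~f(y)\le f(x)+v(f)\mbox{ for all }f\in\cA_x\}.
\]
Passing to a limit with lower semicontinuous functions only gives inequalities of this form. At a minimal point, they turn into equalities.

\begin{lemma}\label{lemAbs}
If $x$ is minimal, then $D_x(v)=\{y\in F(x):\pi_x(y)=v\}$ for all $v\in V(x)$, and $D_x(0)=[x]$.
\end{lemma}
\par\noindent\textit{Proof.} Since $f(x)=\infty$ for $f\in\cA(E)\setminus\cA_x$, we have $D_x(0)=\{y:y\preceq x\}=[x]$. Let $y\in D_x(v)$. By Lemma \ref{lemFace}, there are $s>0$ and $w\in F(x)$ with $\pi_x(w)=-sv$. Put $x':=\frac{s}{1+s}y+\frac1{1+s}w$. For $f\in\cA_x$,
\[
f(x')=f(x)+\frac{s}{1+s}\bigl(f(y)-f(x)-v(f)\bigr)\le f(x).
\]
Thus $x'\in D_x(0)$, i.e., $x'\sim x$. It follows that $y\in F(x)$, and that the bracket vanishes for all $f\in\cA_x$, so that $\pi_x(y)=v$. The opposite inclusion is obvious. $\hfill\Box$

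\begin{proposition}\label{propComp}
Let $E$ be linearly compact, and let $x$ be minimal with $\dim x<\infty$. Give $V(x)$ its Euclidean topology. Then $P(x)$ is compact, $F(x)$ is closed in $E$, and $\pi_x$ is continuous.
\end{proposition}
\par\noindent\textit{Proof.} Fix $v\in V(x)\setminus\{0\}$, and let $\tau:=\sup\{t:tv\in P(x)\}\in(0,\infty]$. We show that $\tau<\infty$ and $\tau v\in P(x)$.

Take $0<t_1<t_2<\dots$ tending to $\tau$, and $y_n\in F(x)$ with $\pi_x(y_n)=t_{n+1}v$. Put $\lambda_n:=t_n/t_{n+1}$ and $z_n:=(1-\lambda_n)x+\lambda_ny_n$, so that $\pi_x(z_n)=t_nv$. Then
\[
z_n\sim(1-\lambda_n)x+\lambda_nz_{n+1}.
\]
Indeed, the functions in $\cA_x$ agree at $y_n$ and $z_{n+1}$, and the other functions in $\cA(E)$ are infinite on both sides. So $\{z_n\}$ is radial and has a cluster point $z$. By lower semicontinuity,
\begin{equation}\label{lim}
-\infty<f(z)\le\lim_{n\to\infty}\bigl(f(x)+t_nv(f)\bigr),\qquad f\in\cA_x.
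\end{equation}
There is $f\in\cA_x$ with $v(f)<0$. Otherwise $x\in D_x(v)$, and Lemma \ref{lemAbs} would give $v=\pi_x(x)=0$. For this $f$, (\ref{lim}) forces $\tau<\infty$. Now (\ref{lim}) says that $z\in D_x(\tau v)$, and so $\tau v\in P(x)$ by Lemma \ref{lemAbs}.

The Minkowski functional $p$ of $P(x)$ is sublinear and finite on $V(x)$, hence continuous. We have shown that $p(v)>0$ for $v\ne0$ and that $P(x)=\{p\le1\}$. Thus $P(x)$ is compact.

Let a net $\{y_i\}$ in $F(x)$ converge to $y\in E$. The net $\{\pi_x(y_i)\}$ has cluster points in $P(x)$; let $v$ be any of them. Lower semicontinuity along a subnet gives $y\in D_x(v)$. By Lemma \ref{lemAbs}, $y\in F(x)$ and $v=\pi_x(y)$. So $F(x)$ is closed. Moreover, $\pi_x(y)$ is the only cluster point, whence $\pi_x(y_i)\to\pi_x(y)$. $\hfill\Box$

\medskip
We finish this section with examples concerning the assumptions. In all of them, $E$ is compact and Hausdorff. The first shows that an arbitrary extreme point of the optimal set will not do, even under the assumptions of \cite{PZ}.

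\begin{example}\label{exDubins}
Give $E=(0,1]$ the topology of the circle through $x\mapsto e^{2\pi ix}$. The function $W_1(x)=-x$ is lower semicontinuous, so $\hC(E)$ is total. For $W_0=0$ and the constraint $W_1\le-1/2$, the feasible and optimal sets equal $[1/2,1]$. The extreme point $1/2$ of this set is not a mixture of points of $\ext E=\{1\}$.
\end{example}

\begin{example}\label{exTotal}
Give $E=[0,1]$ the metric $|\sigma(x)-\sigma(y)|$, where $\sigma$ interchanges $1/3$ and $2/3$ and fixes the other points. Every face contains $0$ or $1$, so (i) of Theorem \ref{thm1} holds. A function $f\in\hC(E)$ is either infinite on $(0,1)$ or of the form $a+bx$. As $1/3+1/n\to2/3$ and $2/3+1/n\to1/3$ in $E$, lower semicontinuity gives $f(1/3)=f(2/3)$. Thus $\hC(E)$ is not total.
\end{example}

\begin{example}\label{exQ}
(a) Condition (Q2) cannot be replaced even by continuity of $W$. Let $E$ be the rectangle $\{(s,t):|s|\le1,~0\le t\le1\}$ without the corners $(\pm1,1)$. Give it the quotient topology of the map from the full rectangle onto $E$ which sends $(\pm1,1)$ to $(\pm1,0)$ and fixes the other points. On $E$, the functions $s$ and $\max\{|s|,t\}$ are continuous, and $t$ is lower semicontinuous. So $\hC(E)$ is total. The problem
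\[
\mbox{Minimize }-s\qquad\mbox{subject to }s-\max\{|s|,t\}\le-1
\]
has continuous concave data satisfying (Q1) and (Q3). Feasible points have $s\le0$, with equality only at $(0,1)$. This unique optimal solution is not a mixture of points of $\ext E=\{(\pm1,0)\}$.

(b) Condition (Q3) cannot be omitted. Let $E=\{0,\infty\}\subseteq[0,\infty]$ be discrete, so that $\hC(E)$ is total. The function with $W_0(0)=1$ and $W_0(\infty)=0$ satisfies (Q1) and (Q2). Its only minimizer is $\infty$, whereas $\ext E=\{0\}$.
\end{example}

\section{Proofs of the main results}\label{secProof}

\par\noindent\textit{Proof of Theorem \ref{thm2}.} The first step is stated for an arbitrary set $I$, as it will also be used for Theorem \ref{thm1}.

\medskip
\textit{Step 1.} For every admissible problem (\ref{P}), there is a minimal point $x^*$ such that all points of $[x^*]$ are optimal.

Let $x_0$ minimize the lower semicontinuous function $W_0$ on the compact set $L$ in (\ref{level}). Feasible points outside $L$ have $W_0>d_0$, so $x_0$ is optimal. For each $j\in I_0$, let $g_j\in\cA(E)$ be given by Lemma \ref{lemSep} for $W_j$ and $x_0$. The closed set
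\[
L':=\{x\in E:~g_j(x)\le0\mbox{ for all }j\in I_0\}
\]
contains $x_0$, and $W_j\le W_j(x_0)$ on $L'$ for all $j\in I_0$. Hence $L'$ is a compact subset of $L$ consisting of optimal solutions. Put $m:=\min_{L'}g_0\in(-\infty,0]$. Then, for every $y\in E$,
\begin{equation}\label{gm}
g_j(y)\le0\mbox{ for all }j\in I\quad\Longrightarrow\quad g_0(y)\ge m.
\end{equation}
The set $K:=\{x\in L':g_0(x)\le m\}$ is a nonempty compact lower set. Let $x^*\in K$ be given by Lemma \ref{lemLex}. It is minimal, and $[x^*]\subseteq K\subseteq L'$.

\medskip
\textit{Step 2.} If there are $J$ constraints, then $\dim x^*\le J$. This will prove (a).

All the $g_j$ belong to $\cA_{x^*}$. It suffices to show that the linear map $v\mapsto(v(g_1),\dots,v(g_J))$ is injective on $V(x^*)$. Let $v$ be in its kernel. By Lemma \ref{lemFace}, there are $t>0$ and $y,z\in F(x^*)$ with $\pi_{x^*}(y)=tv$ and $\pi_{x^*}(z)=-tv$. By Lemma \ref{lemAbs}, $\frac12y+\frac12z\sim x^*$.

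For $j\in I$, we have $g_j(y)=g_j(z)=g_j(x^*)\le0$. By (\ref{gm}), $g_0(y)$ and $g_0(z)$ are at least $m$, and their average is $g_0(x^*)=m$. So $y,z\in K$. Now (\ref{lex}) gives $y\sim x^*$, whence $v=0$.

\medskip
\textit{Step 3.} Assertion (b) holds.

Let $x\in S_J$. By Proposition \ref{propComp}, $P(x)$ is a compact convex set of dimension $\dim x$. By the theorems of Minkowski and Carath\'eodory, every point of an $n$-dimensional compact convex set is a mixture of at most $n+1$ of its extreme points. So $0=\sum_{k=1}^r\alpha_kv_k$, where $r\le\dim x+1$, the weights are positive with sum $1$, and the $v_k$ are extreme in $P(x)$.

The set $F_k:=\pi_x^{-1}(v_k)$ is a face of the face $F(x)$, and hence a face of $E$. It is closed, since it equals $D_x(v_k)$ by Lemma \ref{lemAbs}. For any $x_k\in F_k$, we have $\pi_x(\sum_k\alpha_kx_k)=0$, and so $\sum_k\alpha_kx_k\sim x$ by the same lemma.

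\medskip
\textit{Step 4.} Assertion (c) holds.

Let $x\in S_J$. Choose linear functionals $\ell_1,\dots,\ell_J$ spanning the dual of $V(x)$, and put $\ell_0:=-\sum_{j=1}^J\ell_j$. For $j=0,\dots,J$, define
\[
W_j(y):=\ell_j(\pi_x(y))\mbox{ for }y\in F(x),\qquad W_j(y):=\infty\mbox{ for }y\notin F(x).
\]
These functions are affine because $F(x)$ is a face. They are lower semicontinuous and bounded below by Proposition \ref{propComp}. Take $d_1=\dots=d_J=0$. The points of $[x]$ are feasible, with $W_0=0$. Conversely, let $y$ be feasible with $W_0(y)\le0$. Then $y\in F(x)$, and the numbers $\ell_j(\pi_x(y))$, $j=0,\dots,J$, are nonpositive with sum $0$. So they all vanish, $\pi_x(y)=0$, and $y\sim x$. Thus the optimal set is $[x]$. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{thm1}.} Here $E$ is compact, so $\cA(E)=\hC(E)$.

A closed face $F=\{\chi_F\le0\}$ is a compact extreme lower set. By Lemma \ref{lemLex}, it contains a face $[x]$, which is a singleton if $\hC(E)$ is total. Hence totality implies (i), as was also shown in \cite{PZ}.

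Under (i), the points $x_k$ in Theorem \ref{thm2}(b) can be chosen extreme. Together with Theorem \ref{thm2}(a), this gives (iii), which implies (ii). Next, let $F$ be a closed face, and consider the problem of minimizing $\chi_F$ without constraints. Its value is $0$. Assertion (ii) gives an extreme point in $F$. So does (iv), since then $\int\chi_F\,d\nu=0$. Thus each of (ii) and (iv) implies (i).

It remains to deduce (iv) from (i). By Step 1 of the previous proof, the problem has a minimal optimal solution $x^*$. We construct $\nu$ for this point.

Let $\cA_+$ be the set of nonnegative functions in $\cA(E)$. Every function in $\cA(E)$ differs from one of them by a real constant. Define $\iota:E\to[0,\infty]^{\cA_+}$ by $\iota(y)(f):=f(y)$, and let $Y$ be the closure of $\iota(E)$ in the product topology. The space $Y$ is compact and Hausdorff. Each $q\in Y$ is additive and positively homogeneous on $\cA_+$, and $q(c)=c$ for constants $c\ge0$. Moreover,
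\begin{equation}\label{dom}
\mbox{for each $q\in Y$, there is $y\in E$ with $\iota(y)\le q$.}
\end{equation}
To see this, take a net with $\iota(y_i)\to q$ and a cluster point $y$ of $\{y_i\}$.

Let $\cM\subseteq C(Y)$ consist of the functions
\[
\psi(q)=\min\{a,q(f_1),\dots,q(f_n)\}-c,\qquad a\in[0,\infty),~c\in\RR,~f_1,\dots,f_n\in\cA_+.
\]
Each $\psi\in\cM$ is nondecreasing in $q$, and $\psi\circ\iota$ is concave and lower semicontinuous on $E$. By the properties of the elements of $Y$ just listed, $\cM$ is a convex cone closed under finite minima. It contains the constants and separates the points of $Y$. So $\cM-\cM$ is a vector lattice, which is dense in $C(Y)$ by the Stone--Weierstrass theorem.

For Radon probability measures on $Y$, write $\mu'\prec\mu$ if $\mu'(\psi)\le\mu(\psi)$ for all $\psi\in\cM$. By the density, this is a partial order. The sets $\{\mu':\mu'\prec\mu\}$ are weak$^*$ compact. Hence Zorn's lemma provides a $\prec$-minimal measure $\mu$ with $\mu\prec\delta_{\iota(x^*)}$.

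\medskip
\textit{Step 1.} For each $\varphi\in C(Y)$, we have $\mu(\varphi)=\inf\{\mu(\psi):\psi\in\cM,~\psi\ge\varphi\}$.

The right-hand side defines a finite sublinear functional $p$ on $C(Y)$. Given $\varphi$, the Hahn--Banach theorem yields a linear functional $\Lambda\le p$ with $\Lambda(\varphi)=p(\varphi)$. Since $\cM$ contains the constants, $\Lambda$ is positive and $\Lambda(1)=1$. So $\Lambda$ is a Radon probability measure, and $\Lambda\prec\mu$. By minimality, $\Lambda=\mu$.

\medskip
\textit{Step 2.} Every Baire set $Z\subseteq Y$ with $\mu(Z)>0$ meets $\iota(\ext E)$.

Finite Baire measures are inner regular with respect to zero sets of continuous functions. So we may assume $Z=\{\varphi=0\}$, where $0\le\varphi\in C(Y)$. By Step 1, there are $\psi_n\in\cM$ with $\psi_n\ge\varphi$ and $\mu(\psi_n-\varphi)\le2^{-n}$. The function $\Psi:=\sum_{n\ge1}\psi_n$ is infinite outside $Z$, and $\int_Z\Psi\,d\mu\le1$. Thus $\Psi$ is finite at some point of $Y$. By (\ref{dom}), $\Psi\circ\iota$ is finite at some point of $E$.

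The function $\Psi\circ\iota$ is nonnegative, lower semicontinuous, concave, and nondecreasing with respect to $\preceq$. As its minimum is finite, its minimizers form a nonempty compact extreme lower set. By Lemma \ref{lemLex} and (i), this set contains some $e\in\ext E$. Then $\Psi(\iota(e))<\infty$, so $\iota(e)\in Z$.

\medskip
\textit{Step 3.} The required measure $\nu$ exists.

By Step 2, the formula $\nu(\{e\in\ext E:\iota(e)\in Z\}):=\mu(Z)$, for Baire sets $Z$, is unambiguous and defines a probability measure. Every $f\in\cA_+$ is measurable for it, and by monotone convergence,
\[
b(f):=\int_{\ext E}f\,d\nu=\lim_{n\to\infty}\int_Y\min\{n,q(f)\}\,\mu(dq)\le f(x^*).
\]

We use the following standard fact: the mean of an integrable random vector which almost surely lies in a convex set $H\subseteq\RR^n$ belongs to $H$. (Otherwise, some hyperplane through the mean has $H$ on one side. The vector lies in it almost surely, and induction on $n$ gives a contradiction.) If $b(f_1),\dots,b(f_n)$ are finite, apply this to
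\[
H=\{(f_1(y),\dots,f_n(y)):y\in E\}\cap\RR^n.
\]
We obtain $y\in E$ with $f_k(y)=b(f_k)$ for all $k$. Hence the closed sets $\{f\le b(f)\}$, $f\in\cA_+$, have the finite intersection property; those with $b(f)=\infty$ equal $E$. By compactness, some $y\in E$ satisfies $f(y)\le b(f)\le f(x^*)$ for all $f\in\cA_+$. Then $y\preceq x^*$, and minimality gives $b(f)=f(x^*)$ for all $f\in\cA_+$. Adding constants extends this equality to $\hC(E)$, which proves (iv). $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Corollary \ref{corProd}.} The set $E$ is compact. The functions $f\circ{\rm pr}_i$ with $f\in\cA(E_i)$ belong to $\cA(E)$ and separate points. Let $x=(x_i)\in S_J$ be optimal. For $y\in E_i$, let $T_i(y)$ be $x$ with its $i$-th coordinate replaced by $y$. The map $T_i$ is continuous and affine. So $y\preceq x_i$ implies $T_i(y)\preceq x$, and then $y=x_i$. Thus each $x_i$ is minimal in $E_i$.

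Furthermore, $T_i$ maps $F(x_i)$ into $F(x)$. Consider the linear map on $V(x)$ which records the coordinates $v(f\circ{\rm pr}_i)$, for all $i$ and $f\in\cA_{x_i}$. For $y\in F(x_i)$, it sends $\pi_x(T_i(y))$ to the vector whose $i$-th block is $\pi_{x_i}(y)$ and whose other blocks vanish. Its range therefore contains $\bigoplus_iV(x_i)$, and so $\sum_i\dim x_i\le J$. Every closed face of $E_i$ contains an extreme point, so by Theorem \ref{thm2}(b), $x_i$ is a mixture of at most $\dim x_i+1$ extreme points. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Corollary \ref{corLcs}.} Theorem \ref{thm2} applies and gives an optimal $x\in S_J$. Since continuous linear functionals separate points, $\pi_x$ is injective. So $F(x)$ has dimension at most $J$, and the faces $F_k=\pi_x^{-1}(v_k)$ in Step 3 of the proof of that theorem are singletons.

Suppose the density operator $x$ has $r$ orthonormal eigenvectors with positive eigenvalues. For each traceless Hermitian operator $T$ supported on their span, $x\pm\varepsilon T\in E$ for small $\varepsilon>0$. These operators $T$ form a real space of dimension $r^2-1$. Hence $r^2-1\le\dim x\le J$. $\hfill\Box$

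\section{Conclusion}\label{secCon}

On a compact convex space, all consistent problems with finitely many constraints have optimal mixtures of at most $J+1$ extreme points, where $J$ is the number of constraints, exactly when every closed face contains an extreme point. This holds for affine data and for the quasiconcave class $\cQ(E)$ alike, and the same condition governs the integral version for infinitely many constraints. The number $J+1$ cannot be lowered in general. For a given space satisfying the assumptions of \cite{PZ}, however, the solutions that cannot be dispensed with are precisely the minimal points of dimension at most $J$.

\begin{thebibliography}{99}
\bibitem{Alfsen} Alfsen, E.M. (1971). \emph{Compact Convex Sets and Boundary Integrals}. Springer, Berlin.
\bibitem{Barvinok} Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} {\bf 13}, 189--202.
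\bibitem{BdL} Bishop, E. and de Leeuw, K. (1959). The representations of linear functionals by measures on sets of extreme points. \emph{Ann. Inst. Fourier} {\bf 9}, 305--331.
\bibitem{Boyer} Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F. and Weiss, P. (2019). On representer theorems and convex regularization. \emph{SIAM J. Optim.} {\bf 29}, 1260--1281.
\bibitem{Chen} Chen, X., He, S., Jiang, B., Ryan, C.T. and Zhang, T. (2017). The discrete moment problem with nonconvex shape constraints. arXiv:1708.02079.
\bibitem{Dubins} Dubins, L.E. (1962). On extreme points of convex sets. \emph{J. Math. Anal. Appl.} {\bf 5}, 237--244.
\bibitem{FS} Feinberg, E.A. and Shwartz, A. (1996). Constrained discounted dynamic programming. \emph{Math. Oper. Res.} {\bf 21}, 922--945.
\bibitem{GL} Goubault-Larrecq, J. (2025). Semitopological barycentric algebras. arXiv:2512.12865.
\bibitem{HKW} Henrion, D., Kru\v{z}\'{\i}k, M. and Weis, S. (2026). Extreme points and faces in the moment problem. arXiv:2606.21391.
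\bibitem{HJ} Hillestad, R.J. and Jacobsen, S.E. (1980). Reverse convex programming. \emph{Appl. Math. Optim.} {\bf 6}, 63--78.
\bibitem{Keimel} Keimel, K. (2008). Topological cones: functional analysis in a $T_0$-setting. \emph{Semigroup Forum} {\bf 77}, 109--142.
\bibitem{Klee} Klee, V. (1963). On a theorem of Dubins. \emph{J. Math. Anal. Appl.} {\bf 7}, 425--427.
\bibitem{Pataki} Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} {\bf 23}, 339--358.
\bibitem{PZ} Piunovskiy, A. and Zhang, Y. (2023). On the structure of optimal solutions in a mathematical programming problem in a convex space. arXiv:2305.05783.
\bibitem{PZ2} Piunovskiy, A. and Zhang, Y. (2023). Extreme occupation measures in Markov decision processes with a cemetery. arXiv:2307.03158.
\bibitem{Starr} Starr, R.M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} {\bf 37}, 25--38.
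\bibitem{WS} Weis, S. and Shirokov, M. (2021). The face generated by a point, generalized affine constraints, and quantum theory. \emph{J. Convex Anal.} {\bf 28}, 847--870.
\end{thebibliography}

\end{document}
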